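# The Exact Tradeoff Between Ellipsoid Back-Off and Output Power in Semidefinite Relaxation for MVDR Steering Vector Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Huang, Zhou and Vorobyov estimate the steering vector of a minimum variance distortionless response (MVDR) beamformer by maximizing output power under a sector constraint, a double-sided norm constraint and an ellipsoidal constraint. Their semidefinite programming (SDP) relaxation is exact when the ellipsoid is a ball. We determine how far this extends. Assume that the ellipsoid is bounded and excludes the origin, and that its center meets the lower norm bound. Let $\kappa>1$ be the condition number of its matrix, and put $\gamma=((\kappa-1)/(\kappa+1))^2$. If the relaxation is solved with the squared radius reduced by a fraction $\delta\in(0,\gamma]$, then two rank-one decompositions give a feasible steering vector with at least $\delta/\gamma$ times the power bound of that relaxation. The factor $\delta/\gamma$ is optimal in the worst case for every $\kappa$ and $\delta$, and at $\delta=0$ no positive factor exists. The matching examples use a half-wavelength uniform linear array with any $N\ge3$ elements, a narrow sector and a small ellipsoid. We also give eigenvalue and nondegeneracy conditions under which a fixed design suffers a loss of order $1/\delta$ as only the covariance matrix varies. For large arrays, these conditions are met by ellipsoids arbitrarily close to a ball.**

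## I. Introduction

The Capon beamformer [1] can suppress the signal it is meant to receive if that signal's steering vector is misspecified. Robust designs therefore replace the presumed vector by an uncertainty set. They either protect the whole set or select an estimate from it [2]–[5]. The selection problem is usually non-convex, and its tractability rests on the exactness of an SDP relaxation. This paper asks how much of that exactness survives a change in the shape of the set.

We write $(\cdot)^H$ for the conjugate transpose, $\|\cdot\|$ for the Euclidean norm, and $j=\sqrt{-1}$. Real and imaginary parts are $\Re$ and $\Im$. The relations $X\succeq0$ and $X\succ0$ mean that $X$ is Hermitian and positive semidefinite or positive definite. An infeasible minimization problem has value $+\infty$.

Let $\hat R\succ0$ be the sample covariance matrix of an $N$-element array, and put $M=\hat R^{-1}$. A steering vector estimate $a$ gives the MVDR weights and output power

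$$w=\frac{Ma}{a^HMa},\qquad w^H\hat Rw=\frac1{a^HMa}.\tag{1}$$

Let $d(\theta)$ be the array response. For the half-wavelength uniform linear array (ULA), $d_k(\theta)=e^{j\pi(k-1)\sin\theta}$. Given a sector $\Theta$ with midpoint $\theta_0$, the designs in [5], [6] use

$$\tilde C=\int_{[-\pi/2,\pi/2]\setminus\Theta}d(\theta)d^H(\theta)\,d\theta,\qquad \Delta_0=\max_{\theta\in\Theta}d^H(\theta)\tilde Cd(\theta),\qquad a_0=d(\theta_0).\tag{2}$$

Huang, Zhou and Vorobyov [6, (15)] maximize the output power by solving

$$\begin{aligned}\underset{a}{\text{minimize}}\quad&a^HMa\\ \text{subject to}\quad&a^H\tilde Ca\le\Delta_0,\qquad \rho_1\le\|a\|^2\le\rho_2,\\&(a-a_0)^HP(a-a_0)\le\epsilon .\end{aligned}\tag{3}$$

In their notation, $P=QQ^H$, $\rho_1=N(1-\eta_1)$ and $\rho_2=N(1+\eta_2)$. They prove that the SDP relaxation is exact for $P=I$, and they give sufficient conditions for other $P$. In the remaining case the SDP solution has rank two, and they produce a feasible vector with no bound on its quality.

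The closest later result is by Ai, Liang and Yuan [7]. For complex problems with four homogeneous constraints, they decide from an optimal primal-dual pair whether there is a gap. Their test does not bound its size. Huang and Palomar [8] treat solvable double-sided problems. The approximation ratios of [9], [10] concern homogeneous models with constraints of a particular sign pattern, and [10] shows that general indefinite constraints allow unbounded gaps. These results do not determine the gap of (3). Bienstock [11] solves problems with a fixed number of quadratic constraints, one of them ellipsoidal, in polynomial time up to tolerances in feasibility and value. That method uses real algebraic geometry. Our lower bounds concern the SDP relaxation and are not hardness results.

Let $v_Q(\epsilon)$ be the value of (3) and $v_S(\epsilon)$ the value of its relaxation. Define

$$\kappa=\frac{\lambda_{\max}(P)}{\lambda_{\min}(P)},\qquad\gamma=\Big(\frac{\kappa-1}{\kappa+1}\Big)^2.$$

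We call the replacement of $\epsilon$ by $(1-\delta)\epsilon$ in the relaxation a *back-off* by $\delta$. Our main result is that, for every $N\ge3$ and $\kappa>1$,

$$\boxed{\ \sup\frac{v_Q(\epsilon)}{v_S((1-\delta)\epsilon)}=\frac\gamma\delta\qquad(0\le\delta\le\gamma),\ }\tag{4}$$

where $\gamma/0=\infty$. The supremum is over all instances with condition number $\kappa$ that satisfy assumptions (A1)–(A3) below and have a finite denominator.

First, we prove the upper bound by an algorithm. At $\delta=\gamma$ no power is lost. Equivalently, enlarging $\epsilon$ by the Kantorovich constant $(\kappa+1)^2/(4\kappa)$ absorbs the whole gap, provided that the enlarged ellipsoid still excludes the origin.

Second, we construct matching examples with the ULA data (2), a narrow sector, small $\epsilon$ and $\eta_1=0$. No rounding procedure can therefore improve on (4). Without back-off, the worst-case ratio jumps from $1$ at $\kappa=1$ to infinity at every $\kappa>1$.

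Third, we give conditions under which a fixed design already has a ratio of order $1/\delta$. They require neither a narrow sector nor a small ellipsoid.

Section II sets up the relaxation. Section III gives the algorithm, and Section IV gives the lower bounds. Section V evaluates the bounds, and Section VI concludes. Three longer proofs are in the appendices.

## II. The Relaxed Steering Vector Estimation Problem

Put $b=Pa_0$ and $c_0=a_0^HPa_0$. We assume the following.

- **(A1)** $\tilde C\succeq0$ and $P\succ0$.
- **(A2)** $0<\rho_1\le\|a_0\|^2$ and $\rho_1\le\rho_2$.
- **(A3)** $0<\epsilon<c_0$, so that the ellipsoid excludes the origin.

The data need not have the form (2) unless we say so. For the ULA data (2), assumption (A2) holds whenever $0\le\eta_1<1$ and $\eta_2\ge0$.

The relaxation [6, (35)] has variables $X\succeq xx^H$. It replaces the ellipsoidal constraint by $\operatorname{tr}(PX)-2\Re(b^Hx)+c_0\le\epsilon$. For a given $X$, the largest possible value of $\Re(b^Hx)$ is $\sqrt{b^HXb}$. It is attained at $x=Xb/\sqrt{b^HXb}$, or at $x=0$ if $b^HXb=0$. Define the convex function

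$$e(X)=\operatorname{tr}(PX)-2\sqrt{b^HXb}+c_0 .$$

The relaxation is then equivalent to

$$\begin{aligned}\underset{X\succeq0}{\text{minimize}}\quad&\operatorname{tr}(MX)\\ \text{subject to}\quad&\operatorname{tr}(\tilde CX)\le\Delta_0,\qquad\rho_1\le\operatorname{tr}X\le\rho_2,\qquad e(X)\le\epsilon .\end{aligned}\tag{5}$$

For a vector, write $e(a)=e(aa^H)$. This is the least value of $(a-a_0)^HP(a-a_0)$ over phase rotations of $a$, and it is attained when $b^Ha\ge0$. A phase rotation changes nothing else in (3), as observed in [6] for the ball.

We use the rank-one decomposition of Huang and Zhang in the following form.

**Lemma II.1 (Theorem 2.1 in [12])** *Let $X\succeq0$ have trace $\rho>0$, and let $A,B$ be Hermitian. One can compute a convex combination $X=\sum_k\lambda_ku_ku_k^H$ with $\operatorname{rank}X$ terms such that, for all $k$,*

$$\|u_k\|^2=\rho,\qquad u_k^HAu_k=\operatorname{tr}(AX),\qquad u_k^HBu_k=\operatorname{tr}(BX).$$

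The theorem in [12] splits $X$ into rank-one terms that share the values of two Hermitian forms equally. To obtain the form above, apply it to $A-\operatorname{tr}(AX)I/\rho$ and $B-\operatorname{tr}(BX)I/\rho$ and normalize the terms. We denote the result by $\mathcal D(X,A,B)$.

## III. Solving Problem (3) With a Back-Off

### A. Mixtures of vectors outside the ellipsoid

A gap can arise because a mixture of vectors outside the ellipsoid may satisfy $e(X)\le\epsilon$. We bound how far $e$ can drop under mixing. The essential case involves two boundary points.

**Lemma III.1** *Let $P\succ0$ and $0<\epsilon\le c_0$. Suppose that $\|a_1\|=\|a_2\|\le\|a_0\|$ and $(a_i-a_0)^HP(a_i-a_0)=\epsilon$ for $i=1,2$. Put $r_i=\Re(b^Ha_i)$, $g=(r_1-r_2)/2$ and $\bar r=(r_1+r_2)/2$. Then*

$$g^2\le\gamma\,\epsilon\,\bar r.$$

*Proof:* See Appendix A. ∎

**Lemma III.2** *Let $P\succ0$ and $0<\epsilon\le c_0$. Let $X=\sum_k\lambda_ku_ku_k^H$ be a finite convex combination with $\|u_k\|^2=\rho\in(0,\|a_0\|^2]$ and $e(u_k)\ge\epsilon$ for all $k$. Then $e(X)\ge(1-\gamma)\epsilon$.*

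*Proof:* Map a matrix $Y$ to the point $(q,p)=(b^HYb,\operatorname{tr}(PY))$, so that $e(Y)=p-2\sqrt q+c_0$. The image of $X$ lies in the convex hull of the images of the $u_ku_k^H$. Decrease $p$ as far as possible within this polygon, keeping $q$ fixed. This gives a mixture $Y$ of at most two of the $u_ku_k^H$ with $e(Y)\le e(X)$.

We may assume that $e(Y)<\epsilon$. By continuity, $Y$ lies between two matrices on the same segment at which $e=\epsilon$. By Lemma II.1, applied to $bb^H$ and $P$, their images are also the images of vectors $a_1,a_2$ of squared norm $\rho$. Rotate these vectors so that $r_i=b^Ha_i\ge0$. They then satisfy the hypotheses of Lemma III.1, and $2r_i=a_i^HPa_i+c_0-\epsilon>0$.

Let $\mathsf E$ denote the weighted average over $i=1,2$ that gives the image of $Y$. Since $2\sqrt q\le\bar r+q/\bar r$,

$$e(Y)=\epsilon+2\mathsf E r-2\sqrt{\mathsf E r^2}\ \ge\ \epsilon-\frac{\mathsf E(r-\bar r)^2}{\bar r}=\epsilon-\frac{g^2}{\bar r}\ \ge\ (1-\gamma)\epsilon .\qquad∎$$

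### B. Rounding the relaxed solution

**Theorem III.3** *Assume (A1)–(A3), and let $\alpha\ge1$. Let $X$ be feasible for (5) with $\epsilon$ replaced by $(1-\gamma/\alpha)\epsilon$. Then at most two rank-one decompositions give a vector $a$ that is feasible for (3) and satisfies $a^HMa\le\alpha\operatorname{tr}(MX)$. In particular,*

$$v_Q(\epsilon)\le\frac\gamma\delta\,v_S((1-\delta)\epsilon)\qquad(0<\delta\le\gamma).$$

*Proof:* We first reduce to the case $\operatorname{tr}X=\rho_1$. Since $e(X)<c_0$, we have $b^HXb>0$. Put $x=Xb/\sqrt{b^HXb}$. Then $X-xx^H\succeq0$ and $(X-xx^H)b=0$. For $t\in[0,1]$, let

$$X_t=xx^H+t(X-xx^H).\tag{6}$$

This matrix satisfies $X_t\preceq X$ and $b^HX_tb=b^HXb$. Replacing $X$ by $X_t$ therefore does not increase the objective, the sector term or $e$. If $\|x\|^2\ge\rho_1$, take $a=x$. Otherwise, replace $X$ by the $X_t$ of trace $\rho_1$.

Next, compute $\{\lambda_k,u_k\}=\mathcal D(X,\tilde C,bb^H)$. Every $u_k$ meets the sector and norm constraints. All the $u_k$ have the same value of $|b^Hu_k|$, so $e$ is affine on the convex hull of the $u_ku_k^H$. Let

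$$\mathcal I=\{k:e(u_k)\le\epsilon\},\qquad\mu=\sum_{k\in\mathcal I}\lambda_k.\tag{7}$$

If $\alpha\mu\ge1$, some $k\in\mathcal I$ has $u_k^HMu_k\le\operatorname{tr}(MX)/\mu\le\alpha\operatorname{tr}(MX)$. A phase rotation of this $u_k$ is the required vector.

If $\alpha\mu<1$, define

$$X_{\rm out}=\frac1{1-\mu}\sum_{k\notin\mathcal I}\lambda_ku_ku_k^H,\qquad X'=\alpha X-(\alpha-1)X_{\rm out}.\tag{8}$$

The matrix $X'$ is again a convex combination of the $u_ku_k^H$. Its weights are $\alpha\lambda_k$ on $\mathcal I$ and $\lambda_k(1-\alpha\mu)/(1-\mu)$ elsewhere. It satisfies $\operatorname{tr}(MX')\le\alpha\operatorname{tr}(MX)$ and

$$e(X')=\alpha e(X)-(\alpha-1)e(X_{\rm out})\le(\alpha-\gamma)\epsilon-(\alpha-1)\epsilon=(1-\gamma)\epsilon .$$

Compute $\mathcal D(X',\tilde C,M)$. Each of its vectors $u'_k$ meets the sector and norm constraints and has objective value $\operatorname{tr}(MX')$. Suppose that all of them have $e(u'_k)>\epsilon$. Then $\epsilon'=\min\{c_0,\min_ke(u'_k)\}$ exceeds $\epsilon$, and Lemma III.2 gives $e(X')\ge(1-\gamma)\epsilon'>(1-\gamma)\epsilon$. This is a contradiction. Hence a phase rotation of some $u'_k$ is the required vector. ∎

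---

**Algorithm 1** Back-Off Procedure for Problem (3)

**Input:** The data of (3) and an allowed loss $\alpha\ge1$.
**Output:** A vector as in Theorem III.3, provided that the SDP in step 1 is feasible.

1. Solve (5) with parameter $(1-\gamma/\alpha)\epsilon$ to obtain $X$.
2. Set $x=Xb/\sqrt{b^HXb}$. If $\|x\|^2\ge\rho_1$, return $x$. Otherwise reduce $\operatorname{tr}X$ to $\rho_1$ by (6).
3. Compute $\mathcal D(X,\tilde C,bb^H)$, and form $\mathcal I$ and $\mu$ by (7).
4. If $\alpha\mu\ge1$, let $a$ be the $u_k$, $k\in\mathcal I$, with the least objective value. Otherwise form $X'$ by (8), and let $a$ be the vector of $\mathcal D(X',\tilde C,M)$ with the least $e$.
5. Return $ae^{-j\arg(b^Ha)}$.

---

With $\kappa=1$ and $\alpha=1$, the theorem recovers the exactness result [6, Theorem III.2] under our assumptions.

### C. The in-sector constraint

A second design [6, (68)] replaces the sector constraint by $a^HCa\ge\Delta_1$, where $C=\int_\Theta dd^Hd\theta$. If $\rho_1=\rho_2$, this is the same as $a^H(\sigma I-C)a\le\sigma\rho_1-\Delta_1$. Taking $\sigma\ge\lambda_{\max}(C)$ puts it in the form (3), so Theorem III.3 applies.

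For arbitrary $0<\rho_1\le\rho_2$, the theorem holds for this design with $2\gamma$ in place of $\gamma$, provided that $2\gamma<1$. Indeed, Appendix A shows that $g^2\le2\gamma\epsilon\bar r$ without the condition $\|a_i\|\le\|a_0\|$. One can then omit the reduction (6), which is the only step that uses $\tilde C\succeq0$. We do not claim that $2\gamma$ is sharp.

## IV. Lower Bounds on the Relaxation Gap

A suitable covariance matrix confines the problem to any chosen subspace.

**Lemma IV.1** *Suppose that (3) is feasible, and let $\alpha>0$. Let $U$ be a subspace and $M_0$ a positive semidefinite form on $U$. Let $X$ have range in $U$ and be feasible for (5) with parameter $(1-\delta)\epsilon$. If every feasible $a\in U$ of (3) has $a^HM_0a>\alpha\operatorname{tr}(M_0X)$, then*

$$\alpha\,v_S((1-\delta)\epsilon)<v_Q(\epsilon)<\infty\tag{9}$$

*for a nonempty open set of matrices $\hat R\succ0$.*

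*Proof:* Let $\Pi$ be the orthogonal projector onto $U$, and extend $M_0$ by zero on $U^\perp$. Put $M_\ell=M_0+\ell(I-\Pi)+I/\ell$. As $\ell\to\infty$, $\operatorname{tr}(M_\ell X)\to\operatorname{tr}(M_0X)$.

Suppose that (9) fails along a sequence $\ell\to\infty$. The feasible set of (3) is compact, so its minimizers accumulate at a feasible $a\in U$ with $a^HM_0a\le\alpha\operatorname{tr}(M_0X)$. This contradicts the hypothesis. Openness follows because both optimal values are continuous in $\hat R$. ∎

### A. The factor $\gamma/\delta$ is optimal

**Theorem IV.2** *Let $N\ge3$, $\kappa>1$, $0\le\delta\le\gamma$ and $0<\alpha<\gamma/\delta$. Take $\eta_1=0$ and any $\eta_2\ge0$. For the ULA with the data (2), there are a sector $\Theta$, a matrix $P$ of condition number $\kappa$, and an $\epsilon$ such that (A1)–(A3) hold and (9) holds for a nonempty open set of $\hat R$.*

*Proof:* We construct a planar example and then embed it in the array problem.

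*Step 1: The planar example.* For $t\in\mathbb C$, define

$$E(t)=|t|^2-\gamma(\Im t)^2,\qquad F(t)=|t|^2+\gamma\Im t-(1-\gamma),\qquad L(t)=|t+j|^2 .$$

These will represent the ellipsoid, the sector constraint and the objective. The circle $F=0$ passes through the lower tip of the ellipse $E=1-\gamma$ and both ends of its minor axis. We claim that

$$F(t)\ge0\ \text{ and }\ E(t)<1-\gamma\quad\Longrightarrow\quad L(t)>2-\gamma.\tag{10}$$

Since $E(t)\ge(1-\gamma)(\Im t)^2$, we have $|\Im t|<1$. Subtracting the two conditions gives $\gamma\,\Im t\,(1+\Im t)>0$, so $\Im t>0$. Then $L(t)=F(t)+(2-\gamma)(1+\Im t)>2-\gamma$, which proves (10).

Now consider two points of the circle:

| Point | $F$ | $E$ | $L$ |
|---|---|---|---|
| $t_1=-j$ | $0$ | $1-\gamma$ | $0$ |
| $t_2=j(1-\gamma)$ | $0$ | $(1-\gamma)^3$ | $(2-\gamma)^2$ |

Choose $\delta'\in(\delta,\gamma(2-\gamma))$ with $\alpha\delta'<\gamma$. Give $t_2$ the weight $\lambda=\delta'/(\gamma(2-\gamma))$ and $t_1$ the weight $1-\lambda$. The weighted averages are $\bar E=(1-\gamma)(1-\delta')$ and $\bar L=(2-\gamma)\delta'/\gamma$. Choose $\hat\epsilon<1-\gamma$ close to $1-\gamma$, and then move $t_2$ slightly upward. This gives

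$$\bar F>0,\qquad\bar E<(1-\delta)\hat\epsilon,\qquad\alpha\bar L<2-\gamma.\tag{11}$$

*Step 2: The look direction.* Let $K=\int_{-\pi/2}^{\pi/2}dd^Hd\theta$. Its entries are $K_{kl}=\pi J_0(\pi(k-l))$, where the Bessel function satisfies $J_0(\pi)<0<J_0(2\pi)$. The leading $3\times3$ block of $K-\pi I$ has trace zero and determinant $2\pi^3J_0(\pi)^2J_0(2\pi)>0$. It therefore has two negative eigenvalues.

The function $\phi(\theta)=d^H(\theta)Kd(\theta)/N$ is a nonconstant trigonometric polynomial in $\pi\sin\theta$ with constant term $\pi$. We can thus choose $\theta_0\in(-\pi/2,\pi/2)$ with $\phi(\theta_0)>\pi$ and $\phi'(\theta_0)\ne0$.

From now on, divide all vectors in (3) by $\sqrt N$ and all right-hand sides by $N$. Thus $\|a_0\|=1$, $\rho_1=1$, and the sector bound is $\Delta=\Delta_0/N$.

Put $G=K-\phi(\theta_0)I$. Then $a_0^HGa_0=0$, and $Ga_0\ne0$ because $\phi'(\theta_0)\ne0$. The form $G$ is negative definite on a two-dimensional subspace, so it is negative at some vector orthogonal to $Ga_0$. Subtracting a multiple of $a_0$ from that vector preserves both properties. We obtain a unit vector $y$ with

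$$a_0^Hy=0,\qquad a_0^HGy=0,\qquad y^HGy=-\beta<0 .$$

Let $n=Ga_0/\|Ga_0\|^2$, so that $a_0^HGn=1$.

*Step 3: The embedding.* For small $h>0$, set

$$P=I+\sqrt\gamma\,(a_0y^H+ya_0^H),\qquad\epsilon=h^2\hat\epsilon,\qquad\Theta=[\theta_0-h^3,\theta_0+h^3].$$

The extreme eigenvalues of $P$ are $1\pm\sqrt\gamma$, so its condition number is $\kappa$. Also $c_0=1$ and $b=a_0+\sqrt\gamma\,y$. Assumptions (A1)–(A3) hold, and $a_0$ is feasible. The sector data satisfy $\Delta=\phi(\theta_0)+O(h^3)$ and $\tilde C-\Delta I=G+O(h^3)$.

Define

$$u_h=a_0+\tfrac12\beta(1-\gamma)h^2n,\qquad y_h=y+\tfrac j2\beta\gamma h\,n,\qquad x_h(t)=u_h+ht\,y_h .$$

Uniformly for bounded $t$, we have $\|x_h(t)\|=1+O(h^2)$ and

$$x_h(t)^H(\tilde C-\Delta I)x_h(t)=-\beta h^2F(t)+O(h^3).\tag{12}$$

Moreover, $e(a)=(|b^Ha|-1)^2+a^H(P-bb^H)a$ and $(P-bb^H)a_0=0$. Every vector $a=a_0+hty+O(h^2)$ therefore has

$$e(a)=h^2\big(\gamma(\Re t)^2+(1-\gamma)|t|^2\big)+O(h^3)=h^2E(t)+O(h^3).\tag{13}$$

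On $U=\operatorname{span}\{u_h,y_h\}$, let $M_0$ take the value $|\psi/h+j\xi|^2$ at $\xi u_h+\psi y_h$. Its value at $\xi x_h(t)$ is $|\xi|^2L(t)$.

*Step 4: Comparing the two problems.* Let $X$ be the mixture of the normalized vectors $x_h(t_1)$ and $x_h(t_2)$, with weights $1-\lambda$ and $\lambda$. By (11)–(13) and the convexity of $e$, this matrix is feasible for (5) with parameter $(1-\delta)\epsilon$ when $h$ is small. Also $\operatorname{tr}(M_0X)\to\bar L$ as $h\to0$.

Now let $a\in U$ be feasible for (3). The ellipsoidal constraint gives $\|a-a_0\|=O(h)$. Hence $a=\xi x_h(t)$ with $\xi=1+O(h)$ and $t$ bounded. The other constraints and (12) give

$$0\le\Delta(\|a\|^2-1)\le-a^H(\tilde C-\Delta I)a=\beta h^2F(t)+O(h^3).$$

Thus $F(t)\ge-O(h)$ and $|\xi|=1+O(h^2)$. Applying (13) to $|\xi|x_h(t)$ gives $E(t)\le\hat\epsilon+O(h)$.

Every limit point of such $t$, as $h\to0$, satisfies the hypotheses of (10). For small $h$, every feasible $a\in U$ therefore has

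$$a^HM_0a>2-\gamma>\alpha\operatorname{tr}(M_0X).$$

Lemma IV.1 completes the proof. ∎

Theorems III.3 and IV.2 together prove (4).

### B. A fixed design

In practice the uncertainty set is chosen once and only $\hat R$ changes. The order $1/\delta$ persists in this setting.

**Theorem IV.3** *Fix all the data of (3) except $\hat R$, subject to (A1)–(A3). Assume the following.*

1. *The matrix $\tilde C-(\Delta_0/\rho_1)I$ has rank at least five and at least two eigenvalues of each sign.*
2. *There is a vector $p$ with $\|p\|^2=\rho_1$, $p^H\tilde Cp=\Delta_0$ and $e(p)=\epsilon$ such that $p,\tilde Cp,Pp,b$ are linearly independent over $\mathbb C$.*

*Then there is a constant $k_0>0$ such that, for all sufficiently small $\delta>0$,*

$$\frac{k_0}\delta\le\sup_{\hat R\succ0}\frac{v_Q(\epsilon)}{v_S((1-\delta)\epsilon)}\le\frac\gamma\delta .$$

*In particular, $\sup_{\hat R\succ0}v_Q(\epsilon)/v_S(\epsilon)=\infty$.*

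*Proof:* See Appendix B. ∎

Condition 2 fails for the ball, since then $Pp=p$. An arbitrarily small deformation can make it hold.

**Corollary IV.4** *Fix a closed sector $\Theta\subset(-\pi/2,\pi/2)$ of positive length, and fix $\eta_1\in[0,1)$ and $\eta_2\ge0$. Let $\epsilon=\chi N$, where $(1-\sqrt{1-\eta_1})^2<\chi<1$ is fixed. For the ULA with the data (2) and every sufficiently large $N$, there is a Hermitian matrix $D$ of rank two such that Theorem IV.3 applies to $P=I+sD$ for all sufficiently small real $s\ne0$.*

*Proof:* See Appendix C. ∎

## V. Numerical Examples

The numbers in this section come from the formulas above. They are not simulation results.

### A. Example 1: The back-off needed for no loss

The result of [6] already gives a lossless back-off of $1-1/\kappa$. After that back-off the ellipsoid lies in a ball, for which the relaxation is exact, and this ball lies in the original ellipsoid. The amount $1-1/\kappa$ is of first order in $\kappa-1$. The optimal amount $\gamma$ is of second order.

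| Axis ratio $\sqrt\kappa$ | Back-off using a ball | Optimal back-off $\gamma$ | Worst-case loss at $\delta=1\%$ |
|---|---|---|---|
| 1.1 | 17.4% | 0.90% | 0 dB |
| 1.5 | 55.6% | 14.8% | 11.7 dB |
| 2 | 75% | 36% | 15.6 dB |

### B. Example 2: A standard sector and tolerances

The first simulation in [6] uses $\Theta=[0^\circ,10^\circ]$, $\eta_1=\eta_2=0.5$ and $\epsilon=0.3N$. Since $(1-\sqrt{0.5})^2<0.09<0.3$, Corollary IV.4 covers these values. For large $N$, the relaxation is exact for every $\hat R$ when $P=I$, yet it has an unbounded gap for some $P$ arbitrarily close to $I$. The corollary does not assert this for the particular size $N=12$ used in [6].

## VI. Conclusion

Under (A1)–(A3), the worst-case power loss relative to the relaxation with back-off $\delta\le\gamma$ is exactly $\gamma/\delta$. One SDP and two rank-one decompositions achieve this bound. The exactness theorem for the ball thus extends to ellipsoids at a second-order cost in radius. At an unchanged radius, no finite approximation ratio depending only on $N$ and $\kappa$ exists when $N\ge3$ and $\kappa>1$.

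The bounds concern output power and allow arbitrary positive definite covariance matrices. They do not describe typical data or the output signal-to-interference-plus-noise ratio. The best constant for a prescribed $\eta_1>0$ remains open.

## Appendix A
## Proof of Lemma III.1

Regard $\mathbb C^N$ as a real space with the inner product $\langle u,v\rangle=\Re(u^HPv)$ and norm $\|\cdot\|_P$. Put $c=\sqrt\gamma$. Let $S$ be the positive multiple of $P^{-1}$ with extreme eigenvalues $1\pm c$. Then $S$ is self-adjoint for this inner product, and $\langle u,Sv\rangle$ is a fixed positive multiple of $\Re(u^Hv)$.

Set

$$m=\tfrac12(a_1+a_2),\quad y=\tfrac12(a_1-a_2),\quad z=a_0-m,\quad A=\|y\|_P^2,\quad Z=\|z\|_P^2 .$$

The two ellipsoid equations give $\langle y,z\rangle=0$ and $\epsilon=A+Z$. Hence $g=\langle y,a_0\rangle=\langle y,m\rangle$. The norm conditions give

$$\langle y,Sm\rangle=0,\qquad 2\langle z,Sm\rangle\ge\langle y,Sy\rangle-\langle z,Sz\rangle\ge(1-c)\epsilon-2Z.\tag{14}$$

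Since $2r_i=\|a_i\|_P^2+c_0-\epsilon\ge0$, the claim holds if $g=0$. Assume that $g\ne0$, so that $m$ and $y$ are nonzero. The claim is invariant under a common scaling of $a_0,a_1,a_2$ and $\sqrt\epsilon$, so we may take $\|m\|_P=1$.

Put $\zeta=-\langle m,z\rangle$ and $\tau=Z/\epsilon\in[0,1)$. Then $\bar r=1-\zeta$, and the condition $\epsilon\le c_0$ reads

$$A\le1-2\zeta.\tag{15}$$

Because $A=(1-\tau)\epsilon$, we must prove that

$$\frac{g^2}A\le\gamma\,\frac{1-\zeta}{1-\tau}.\tag{16}$$

We have $\|m-Sm\|_P\le c$ and $\langle y,m-Sm\rangle=g$. Hence $g^2/A\le\gamma$. This is Wielandt's inequality [13, Sec. 7.4], and it proves (16) when $\zeta\le\tau$.

Suppose that $\zeta>\tau$. Then $z\ne0$. By (15), $Z=\tau A/(1-\tau)\le\tau(1-\zeta)/(1-\tau)$. The number $\omega=\zeta-Z$ therefore satisfies

$$\omega\ge\frac{\zeta-\tau}{1-\tau}>0,\qquad 1-\omega\le\frac{1-\zeta}{1-\tau}.\tag{17}$$

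*Case 1: $\tau\ge1-\gamma$.* Apply Bessel's inequality to $m$ and the orthogonal pair $y,z$. Since $\zeta>Z$,

$$\frac{g^2}A\le1-\frac{\zeta^2}Z\le1-\zeta\le\gamma\,\frac{1-\zeta}{1-\tau}.$$

*Case 2: $\tau<1-\gamma$.* Here $\tau\le2(1-c)$. By (14), $\langle z,Sm-m\rangle\ge\omega+(1-c)\epsilon/2$. The arithmetic-geometric mean inequality gives

$$\langle z,Sm-m\rangle^2\ge2(1-c)\epsilon\,\omega\ge Z\omega .$$

Bessel's inequality for $Sm-m$ now yields $g^2/A\le\gamma-\omega\le\gamma(1-\omega)$. Together with (17), this proves (16). ∎

Neither $g^2/A\le\gamma$ nor (15) uses $\|a_i\|\le\|a_0\|$. Since (15) gives $\bar r\ge1/2$, we obtain $g^2\le2\gamma\epsilon\bar r$ without that condition. This is the bound used in Section III-C.

## Appendix B
## Proof of Theorem IV.3

The upper bound is Theorem III.3. For the lower bound, rescale so that $\rho_1=1$, and call the sector bound $\Delta$. Put $G=\tilde C-\Delta I$. Condition 1 implies $\Delta>0$. By (A3), we can rotate $p$ so that $r=b^Hp>0$, and then $p$ is feasible.

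Define $T=P-bb^H/r+(c_0-r-\epsilon)I$. For $X\succeq0$ of trace one,

$$e(X)-\epsilon=\operatorname{tr}(TX)+\frac{(\sqrt{b^HXb}-r)^2}{r}.\tag{18}$$

In particular, $p^HTp=p^HGp=0$.

*Step 1: A necessary condition for feasibility.* Let $a=\sigma x$ be feasible, with $\|x\|=1$ and $1\le\sigma\le\sqrt{\rho_2}$. Let $\Lambda$ be a Lipschitz constant of $a\mapsto e(a)$ on $\|a\|^2\le\rho_2$. Then

$$e(x)-\epsilon\le\Lambda(\sigma-1),\qquad x^HGx\le\Delta(\sigma^{-2}-1)\le-\Delta(\sigma-1)/\rho_2 .$$

Fix $\nu\ge1+\Lambda\rho_2/\Delta$ so large that $H=T+\nu G$ also has rank at least five and at least two eigenvalues of each sign. By (18), every such $x$ satisfies

$$\Psi(x):=x^HHx+\frac{(|b^Hx|-r)^2}r+|x^HGx|\le0,\tag{19}$$

because $\Psi(x)=e(x)-\epsilon+(\nu-1)x^HGx$ when $x^HGx\le0$.

*Step 2: A direction at $p$.* By condition 2, the vectors $p,Hp,Gp,b$ are independent. Let $V=\{p,Hp\}^\perp$. Since $p^HHp=0$ and $Hp\ne0$, restriction to $V$ lowers both the positive and the negative index of $H$ by one. Thus $H|_V$ is indefinite and has rank at least three.

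The Hermitian form $B(u)=\Im(\overline{b^Hu}\;p^HGu)$ has rank two on $V$, so it is not a multiple of $H|_V$. The positive definite matrices on $V$ form a nonempty open subset of the hyperplane $\operatorname{tr}(HY)=0$ when intersected with it. One of them therefore has $\operatorname{tr}(BY)\ne0$. Lemma II.1 gives $u\in V$ with $u^HHu=0$ and $B(u)\ne0$.

Scale $u$ so that $p^HGu=-j$. Then $\Re(b^Hu)\ne0$. Because $H|_V$ is indefinite, it takes negative values arbitrarily near $u$. A small perturbation and rescaling give $u\in V$ with

$$p^HGu=-j,\qquad0<\beta:=-u^HHu<\frac{(\Re\,b^Hu)^2}r.\tag{20}$$

*Step 3: A subspace with no feasible direction near $p$.* Choose $n$ with $p^Hn=p^HGn=b^Hn=0$ and $p^HHn=1$. For $s\in\mathbb R$ and $t\in\mathbb C$, let

$$x(s,t)=\frac{p+sn+tu}{\|p+sn+tu\|}.$$

Expansion at $t=0$ gives

$$\Psi(x(0,t))=-\beta|t|^2+\frac{(\Re(t\,b^Hu))^2}r+O(|t|^3)+\big|2\Im t+O(|t|^2)\big|.$$

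By (20), there is an $\omega>0$ such that the first two terms sum to at least $\omega|t|^2$ whenever $|\Im t|\le\omega|t|$. For all other $t$, the last term is at least $2\omega|t|-O(|t|^2)$. Hence $\Psi(x(0,t))\ge0$ for small $t$.

The functions $x^HHx$, $x^HGx$ and $|b^Hx|$ are smooth in $(s,t)$ near the origin. Their $s$-derivatives at the origin are $2$, $0$ and $0$. For $s>0$ it follows that

$$\Psi(x(s,t))=\Psi(x(0,t))+2s+O(s^2+s|t|).$$

So there is a $t_0>0$ such that $\Psi(x(s,t))>0$ whenever $0<s\le t_0$ and $|t|\le t_0$.

On $U_s=\operatorname{span}\{p+sn,u\}$, let $M_0$ take the value $|\psi|^2$ at $\xi(p+sn)+\psi u$. By (19), a feasible $a\in U_s$ must have $|\psi|>t_0|\xi|$. Since $\|a\|\ge1$, it satisfies $a^HM_0a\ge k_1$, where $k_1>0$ does not depend on $s\in(0,t_0]$.

*Step 4: A relaxed solution near $p$.* The form $G$ vanishes at $x(0,t)$ on the circle or line $2\Im t+|t|^2u^HGu=0$, and it changes sign across this curve. At the nonzero points of the curve, $T$ and $H$ take the same negative value. We can therefore fix $t_1$ such that both $G$ and $T$ are negative at $x(0,t_1)$. Call these values $G_1$ and $T_1$.

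For small $\lambda>0$, take $s=\lambda^2$. Let $X$ be the mixture of $x(s,0)$ and $x(s,t_1)$, with weights $1-\lambda$ and $\lambda$. Then $\operatorname{tr}X=1$ and

$$\operatorname{tr}(GX)=\lambda G_1+O(\lambda^2),\qquad\operatorname{tr}(TX)=\lambda T_1+O(\lambda^2),\qquad b^HXb=r^2+O(\lambda).$$

Thus $X$ meets the sector constraint. By (18), $e(X)\le\epsilon-k_2\lambda$ with $k_2=|T_1|/2$. Also $\operatorname{tr}(M_0X)\le\lambda|t_1|^2$.

Take $\lambda=\delta\epsilon/k_2$. Lemma IV.1 gives the lower bound with $k_0=k_1k_2/(\epsilon|t_1|^2)$. The last assertion follows from $v_S(\epsilon)\le v_S((1-\delta)\epsilon)$ by letting $\delta\to0$. ∎

## Appendix C
## Proof of Corollary IV.4

In the variable $\omega=\pi\sin\theta$,

$$a^H\tilde Ca=\frac1{2\pi}\int_{-\pi}^{\pi}f(\omega)\Big|\sum_ka_ke^{-j(k-1)\omega}\Big|^2d\omega .$$

Here $f=0$ on $\Omega=\pi\sin\Theta$, and $f(\omega)=2\pi/\sqrt{\pi^2-\omega^2}$ elsewhere. The quantity $d^H\tilde Cd/N$ is the Fejér mean of $f$.

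Fejér's theorem [14, Ch. I] states that the Fejér means of an integrable function converge to the average of its one-sided limits wherever these exist. Hence $a_0^H\tilde Ca_0/N\to0$, while the limit at an endpoint of $\Omega$ is at least one. The means are uniformly bounded on $\Omega$, because $f$ is integrable and is bounded near $\Omega$. For large $N$, the number $\Delta_0/N$ therefore stays in a compact subset of $(0,\infty)$.

Take three continuous functions with disjoint supports inside $\Omega$. Take three more with disjoint supports where $f$ exceeds any prescribed level. Approximate them uniformly by trigonometric polynomials, and apply a common frequency shift, which leaves moduli unchanged. For large $N$, this gives three-dimensional subspaces on which the Rayleigh quotient of $\tilde C$ is, respectively, as small and as large as we wish. Condition 1 follows.

Let $W=\{a_0,\tilde Ca_0\}^\perp$. Both subspaces meet $W$ nontrivially, so the extreme eigenvalues of the compression of $\tilde C$ to $W$ tend to $0$ and $\infty$. Put $\xi=(2-\eta_1-\chi)/2>0$. The assumption on $\chi$ gives $\xi^2<1-\eta_1$. Consider the vectors

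$$p=\xi a_0+z,\qquad z\in W,\qquad\|z\|^2=(1-\eta_1-\xi^2)N .$$

They satisfy $\|p\|^2=\rho_1$, $\|p-a_0\|^2=\epsilon$ and $p^H\tilde Cp=\xi^2a_0^H\tilde Ca_0+z^H\tilde Cz$.

The equation $p^H\tilde Cp=\Delta_0$ prescribes a Rayleigh quotient for $z$ that stays in a compact subset of $(0,\infty)$. For large $N$, it is attained by a combination of two extreme eigenvectors of the compression, with both coefficients nonzero. This $z$ is not an eigenvector of the compression. The projection of $\tilde Cp$ onto $W$ is therefore not a multiple of $z$, so $p,\tilde Cp,a_0$ are independent.

Choose $v\ne0$ orthogonal to these three vectors, and set $D=zv^H+vz^H$. For $P=I+sD$ we have $b=a_0$, $c_0=N$ and $p^HPp=\rho_1$. Hence $e(p)=\epsilon<c_0$. Finally, $Pp=p+s\|z\|^2v$, so condition 2 holds for $s\ne0$. For small $s$ we also have $P\succ0$. ∎
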